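# NONCONVERGENCE OF THE ITERATES OF A PREDICTOR–CORRECTOR SMOOTHING NEWTON METHOD, AND A SHARP SAFEGUARD FOR LINEAR PROGRAMS

Claude

*Autonomous unpublished manuscript*

**Abstract**

Wu and Chen gave a predictor–corrector smoothing Newton method for semidefinite programming (SDP) whose accumulation points are solutions. We show that the iterates themselves need not converge. For every choice of the parameters there are a strictly feasible linear program and a starting point for which the residual tends to zero quadratically while the iterates have uncountably many accumulation points. If the neighborhood width $\beta$ is less than 2, or is large enough in terms of the backtracking factors, nonconvergence occurs for an open set of diagonal starting points. We then impose two safeguards: a fixed corrector target below one half, and a floor on the smoothing parameter in the predictor. With these, the iterates converge on every solvable linear program or monotone linear complementarity problem, once the smoothing parameter is below a problem-dependent threshold. In general the floor cannot be dropped and one half cannot be increased.

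2020 *Mathematics subject classification*: primary 90C22; secondary 90C05, 90C33.

*Keywords and phrases*: semidefinite programming, Fischer–Burmeister function, smoothing Newton method, convergence of iterates, analytic center.

## 1. Introduction

We are concerned with the primal-dual pair

$$
\begin{aligned}
(P)\quad&\min\ C\bullet X&&\text{such that } A_i\bullet X\ge b_i\ (i=1,\dots,m),\quad X\succeq0,\\
(D)\quad&\max\ b^Ty&&\text{such that } \textstyle\sum_i y_iA_i\preceq C,\quad y\ge0,
\end{aligned}
$$

where $C,A_i,X$ are symmetric $n\times n$ matrices. Wu and Chen [17] write the optimality conditions as an equation $H(T)=0$ and solve it by a predictor–corrector Newton method. Under strict feasibility, and for a small enough initial smoothing parameter, they prove that the iterates $T^k$ are bounded and that their accumulation points are solutions. This leaves a basic question. *When the solution is not unique, does the sequence $\{T^k\}$ converge?*

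Related work falls into three groups. The first consists of smoothing methods of the same kind as [17], such as [2, 3, 5, 10]. Their local theory rests on nonsingularity or uniqueness hypotheses. A polynomial iteration bound for a different smoothing method has recently been proved in [4].

The second group changes the equation being solved. The modified method of Huang, Qi and Sun [9] converges on a monotone linear complementarity problem (LCP) if some accumulation point is strictly complementary. The regularized method of Zhao and Li [18] finds the least-norm solution of a linear program.

The third group consists of interior point methods for linear programming, where the question has been studied closely. Convergence of the iterates is proved for primal-dual methods in [6, 14]. For affine scaling, two thirds is the sharp step length for convergence of the dual estimates [8, 16], and longer steps can be chaotic [1]. We know of no corresponding counterexample or threshold for smoothing Newton methods.

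In this paper we answer the question in the negative, for every choice of the parameters (Theorem 4). In our example the residual converges quadratically and every accumulation point is strictly complementary, so the analogue of the theorem of [9] is false. For $\beta<2$, and for all large $\beta$, we give examples in which nonconvergence persists under perturbation of the diagonal starting point (Theorems 5 and 6). These also apply to the corrector with a fixed target used in [10].

The examples exhibit two separate causes of failure. Theorem 7 shows that removing both restores convergence on solvable linear programs and monotone LCPs, once the smoothing parameter is small. It needs no regularization, uniqueness or strict complementarity. We do not prove a positive result for nondiagonal SDP.

We write $\|\cdot\|$ for the Euclidean or Frobenius norm, $\mathbf 1$ for the vector of ones, and $N=n+m$. The notation $a\asymp b$ means that $a=O(b)$ and $b=O(a)$. The letter $K$ denotes a positive constant that may change from line to line.

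## 2. The algorithms and a reformulation of the Newton equations

As in [17], let $W=\operatorname{diag}(X,\operatorname{diag}[y_i])$, $Y=(W,D)$, $T=(Y,\mu)$, and

$$
G(W)=\operatorname{diag}\Big(C-\sum_i y_iA_i,\ \operatorname{diag}[A_i\bullet X-b_i]\Big),
$$

$$
\phi(T)=W+D-(W^2+D^2+2\mu^2I)^{1/2},\qquad H(T)=(\phi(T),\,G(W)-D,\,\mu).
$$

Fix $\beta>1$ and $\sigma,\alpha_1,\alpha_2\in(0,1)$, and put $\bar u=\sqrt{\beta^2-1}$. The algorithms keep $D=G(W)$, so we build this equation into the neighborhood:

$$
\mathcal N(\beta)=\{T:\ D=G(W),\ \mu>0,\ \|H(T)\|\le\beta\mu\}.
$$

The last inequality is the same as $\|\phi(T)\|\le\bar u\mu$. The derivative $\nabla H(T)$ is invertible for $\mu>0$ [3, 17]. The *Newton point of $T$ with target $t$* is the point $T^+=(Y^+,t\mu)$ defined by

$$
\nabla H(T)(T^+-T)=-H(T)+(0,0,t\mu).
$$

The method of [17], with zero stopping tolerance, is as follows. We call it **Algorithm A**.

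STEP 0. Choose $T^0\in\mathcal N(\beta)$.

STEP 1 (Predictor). Compute the Newton point $(Y^+,0)$ of $T^k$ with target 0. Suppose that $(Y^+,\alpha_1^j\mu_k)\in\mathcal N(\beta)$ for $j=0,1$. Then let $\nu_k$ be the largest integer such that this holds for all $0\le j\le\nu_k$, and set $\widehat T^k=(Y^+,\alpha_1^{\nu_k}\mu_k)$. We say that the predictor is *accepted*. Otherwise set $\widehat T^k=T^k$.

STEP 2 (Corrector). Let $T^+$ be the Newton point of $\widehat T^k$ with target $t_k=\|H(\widehat T^k)\|/(\beta\widehat\mu_k)\in[1/\beta,1]$. Set $T^{k+1}=(1-\eta_k)\widehat T^k+\eta_kT^+$, where $\eta_k$ is the largest of $1,\alpha_2,\alpha_2^2,\dots$ for which

$$
\|H(T^{k+1})\|\le[1-\sigma(1-1/\beta)\eta_k]\,\|H(\widehat T^k)\|.
$$

Return to Step 1.

The iterates stay in $\mathcal N(\beta)$ and $\mu_k$ is nonincreasing [17, Lemma 7]. The integer $\nu_k$ is finite unless $Y^+$ is an exact solution.

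**Algorithm B** differs only in Step 2. It uses a fixed target $t_k=\theta\in(0,1)$ and the largest $\eta_k\in\{1,\alpha_2,\dots\}$ with $T^{k+1}\in\mathcal N(\beta)$. This is the type of corrector used in [2, 10]. We say that Algorithm B has *floor* $\varrho\in(1,2)$ if the test in Step 1 also requires $\alpha_1^j\mu_k\ge\mu_k^{\varrho}$.

The first lemma is standard; compare [17, Lemma 8].

LEMMA 1. *For either algorithm, if $\{\widehat T^k\}$ has a bounded subsequence, then $\mu_k\to0$.*

PROOF. Suppose that $\inf\mu_k>0$. Then only finitely many predictors are accepted. Along the subsequence, the value of $\phi$ at the trial point with step $\eta$ is $(1-\eta)\phi(\widehat T^k)+O(\eta^2)$, uniformly in $k$. So both line search tests hold for all $\eta$ below a fixed positive number. Hence the eventually nonincreasing quantity $\|H(T^k)\|\ge\mu_k$ (Algorithm A) or $\mu_k$ (Algorithm B) shrinks by a fixed factor infinitely often. This is a contradiction. □

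From now on the data and $X^0$ are diagonal, so that (P) is a linear program. All iterates are then diagonal. With $W=\operatorname{diag}[w_i]$ and $D=\operatorname{diag}[d_i]$, the equation $D=G(W)$ reads $d=Mw+d_0$ with $M$ skew-symmetric. The algorithms make equal sense for any $M$ with $v^TMv\ge0$ for all $v$, that is, for a monotone LCP.

Let $(x_i,s_i)$ be the pair $(w_i,d_i)$ in an order to be chosen for each $i$. Put

$$
r_i=(x_i^2+s_i^2+2\mu^2)^{1/2},\qquad e_i=x_i+s_i-r_i,\qquad \kappa_i=1+\frac{e_i^2}{2\mu^2},
$$

$$
p_i=r_i-s_i=x_i-e_i,\qquad q_i=r_i-x_i=s_i-e_i .
$$

In $\mathcal N(\beta)$ we have $\|e\|\le\bar u\mu$ and $1\le\kappa_i\le(\beta^2+1)/2$.

LEMMA 2. *We have $p_i,q_i>0$ and $p_iq_i=\kappa_i\mu^2$. The Newton point with target $t$ satisfies*

$$
q_ix_i^++p_is_i^+=2t\mu^2,\qquad\text{that is,}\qquad s_i^+=\frac{\mu^2}{p_i}\Big(2t-\frac{\kappa_ix_i^+}{p_i}\Big).\tag{1}
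$$

PROOF. The first assertions follow from the definition of $r_i$. Since $\phi$ is positively homogeneous of degree one, $\nabla\phi(T)T=\phi(T)$. So the Newton equation says that $\nabla\phi(T)T^+=0$. Multiplying its $i$th component by $r_i$ gives (1). □

We also note that a corrector step of length $\eta$ gives

$$
\frac{s^{\rm new}}{\mu^{\rm new}}=(1-\chi)\frac s\mu+\chi\frac{s^+}{t\mu},\qquad \chi=\frac{\eta t}{1-\eta+\eta t}\in[t\eta,\eta].\tag{2}
$$

In all our examples $C=0$. Write $z\in\mathbb R^n$ for the diagonal of $X$. List the constraints as $\ell_i(z)=a_i^Tz+\ell_i(0)\ge0$ for $i=1,\dots,N$, the first $n$ being $z_i\ge0$. They will define a polytope $\mathcal F$ such that $\mathcal F^\circ=\{z:\ell_i(z)>0\text{ for all }i\}$ is nonempty. Take $x_i=\ell_i(z)$, and let $s_i$ be the corresponding multiplier. The dual equation is $\sum_i s_ia_i=0$.

Since $\mathcal F$ is bounded, the dual equation has a positive solution. So (P) and (D) are both strictly feasible, and the hypotheses of [17, Theorem 9] hold for small $\mu_0$. The diagonal solutions are the pairs with $z\in\mathcal F$ and $s=0$, and those with $z\in\mathcal F^\circ$ are strictly complementary. By (1), a predictor with $s^+=0$ would have $\ell_i(z^+)=0$ for all $i$, which is impossible. So $\nu_k$ is always finite.

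By (1) and the dual equation, $z^+$ is the solution of

$$
\sum_i\frac{a_i}{p_i}\Big(\frac{\kappa_i\ell_i(z^+)}{p_i}-2t\Big)=0.\tag{3}
$$

For $z\in\mathcal F^\circ$, let $Z(z,\kappa,t)$ be the solution of (3) with $p_i$ replaced by $\ell_i(z)$. Put

$$
\Phi(z)=Z(z,\mathbf 1,0)=\arg\min_v\sum_i\frac{\ell_i(v)^2}{\ell_i(z)^2},\qquad \zeta_i(z)=\frac{\ell_i(\Phi(z))}{\ell_i(z)^2},\qquad c(z)=\|\zeta(z)\|>0.
$$

Substitution shows that

$$
Z(z,\mathbf 1,t)=2tz+(1-2t)\Phi(z).\tag{4}
$$

Here $z-\Phi(z)$ is the Newton direction for the barrier $-\sum\log\ell_i$. So when $\kappa=\mathbf 1$, the step is a positive multiple of that direction if $t>1/2$, and a negative multiple if $t<1/2$. The map $\Phi$ is the reweighted least squares iteration of Gorodnitsky and Rao [7].

Call $T$ *settled* if $\|s\|\le\mu^{3/2}$.

LEMMA 3. *Let $\mathcal K\subset\mathcal F^\circ$ be compact. The following hold uniformly for $T\in\mathcal N(\beta)$ with $z\in\mathcal K$ and $\mu$ small.*

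(i) *We have $e=s+O(\mu^2)$. For $t\in[0,1]$, $z^+=Z(z,\kappa,t)+O(\mu)$ and $s^+=O(\mu^2)$. If $T$ is settled, then $\kappa=\mathbf 1+O(\mu)$.*

(ii) *If the corrector from $T$ has $z^+\in\mathcal K$, then the full step is taken and the new point is settled.*

(iii) *If the predictor from $T$ has $z^+\in\mathcal K$, then it is accepted. If moreover $T$ is settled and there is no floor, then $\widehat z=\Phi(z)+O(\mu)$ and $\widehat\mu\asymp\mu^2$. In that case the number $u=\|\widehat e\|/\widehat\mu$ satisfies*

$$
\alpha_1\bar u-O(\mu)<u\le\bar u,\qquad u=\alpha_1^{-\nu}c(z)\mu\,(1+O(\mu)),\qquad \widehat\kappa_i=1+\frac{u^2\zeta_i(z)^2}{2c(z)^2}+O(\mu).\tag{5}
$$

PROOF. (i) We have $p=x+O(\mu)$, so $q_i=\kappa_i\mu^2/p_i=O(\mu^2)$. Now use $e=s-q$, (1) and (3).

For (ii) and (iii), suppose that $z^+\in\mathcal K$ and $0<\mu'\le\mu$. Since $q_i=(s_i^2+2\mu^2)/(r_i+x_i)$ at any point, the residual at $(Y^+,\mu')$ is

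$$
e'=s^++O(\mu^4+\mu'^2).\tag{6}
$$

(ii) By (6), $\|H(T^+)\|=t\mu(1+O(\mu^2))$. This passes either test, because $1/\beta<1-\sigma(1-1/\beta)$. The new point is settled because $s^+=O(\mu^2)$ and $t$ is bounded away from zero.

(iii) By (6), the test $\|e'\|\le\bar u\mu'$ holds for $K\mu^2\le\mu'\le\mu$, so the predictor is accepted. If $T$ is settled, then (1) gives $s^+=-\mu^2(\zeta(z)+O(\mu))$. So the test first fails at some $\mu'\asymp\mu^2$, where $e'=-\mu^2(\zeta(z)+O(\mu))$. The test holds at $\widehat\mu=\alpha_1^\nu\mu$ and fails at $\alpha_1\widehat\mu$, which gives (5). □

Finally, $e_i<x_i$. So a trial point that violates a constraint by a fixed amount fails every test when $\mu$ is small.

## 3. Nonconvergence for every choice of the parameters

We call the number $u$ in (5) the *phase*. It records where the backtracking of the predictor happens to stop. In Algorithm A it fixes the next target, and hence the next phase, and this feedback is chaotic.

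THEOREM 4. *Let $\beta>1$ and $\sigma,\alpha_1,\alpha_2\in(0,1)$ be arbitrary. For small $\delta>0$, consider the problem with $n=1$, $m=2$, $C=0$ and*

$$
\ell_1=z,\qquad\ell_2=2(1-z),\qquad\ell_3=\delta.
$$

*There is an interval $V$ around $1/2$ with the following property. For every $z_0\in V$ there are arbitrarily small $\mu_0$ such that Algorithm A, started from $X^0=z_0$, $y^0=0$ and $\mu_0$, satisfies $\mu_{k+1}\asymp\mu_k^2$ and has uncountably many accumulation points. All of them are strictly complementary solutions.*

PROOF. *One iteration.* With $\Sigma=z^2+(1-z)^2$ we find that

$$
\Phi(z)=\frac{z^2}{\Sigma},\qquad \zeta(z)=\Big(\frac1\Sigma,\frac1{2\Sigma},\frac1\delta\Big).
$$

Define

$$
t(u)=\frac{\sqrt{1+u^2}}{\beta},\qquad h(u)=u\,t(u),\qquad F_\delta(z,u)=Z(\Phi(z),\kappa,t(u)),
$$

where $\kappa_i=1+u^2\zeta_i(z)^2/(2c(z)^2)$.

Let $z\in[1/3,2/3]$ and $0\le u\le\bar u$. As $\delta\to0$ we have $\delta c(z)\to1$ and $\kappa_1,\kappa_2\to1$ uniformly. The weight $\kappa_3$ plays no part in (3), since $a_3=0$. So by (4), $F_\delta$ tends uniformly to

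$$
F_0(z,u)=2t(u)\Phi(z)+(1-2t(u))\Phi(\Phi(z))\in[1/17,16/17].
$$

Since $\Phi(1/2)=1/2$ and $\Phi'(1/2)=2$,

$$
F_0(1/2,u)=1/2,\qquad\partial_zF_0(1/2,u)=4(1-t(u)).\tag{7}
$$

Let $\delta$ be small, and let $T^k$ be settled with $z_k\in[1/3,2/3]$ and $\mu_k$ small. By Lemma 3 the predictor is accepted, with some phase $u_k$. The corrector has target $t(u_k)$ and takes a full step, and $T^{k+1}$ is settled. Thus $\mu_{k+1}=t(u_k)\alpha_1^{\nu_k}\mu_k\asymp\mu_k^2$. If also $z_{k+1}\in[1/3,2/3]$, then (5) gives

$$
z_{k+1}=F_\delta(z_k,u_k)+O(\mu_k),\qquad u_{k+1}\in h(u_k)\frac{c(z_{k+1})}{c(z_k)}(1+O(\mu_k))\,\alpha_1^{\mathbb Z}.\tag{8}
$$

If $u_k$ lies in a given compact subset of $U=(\alpha_1\bar u,\bar u)$, then the tests that determine $\nu_k$ are strict inequalities. In that case $u_k$ and $T^{k+1}$ depend continuously on $T^k$.

*The model map.* For $u\in U$, let $g(u)$ be the element of $h(u)\alpha_1^{\mathbb Z}$ in $(\alpha_1\bar u,\bar u]$. The map $h$ is an increasing bijection of $[0,\bar u]$, and $u^2/\bar u<h(u)<u$ in the interior. So the points $u^{(j)}=h^{-j}(\alpha_1\bar u)$ increase to $\bar u$.

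On $(u^{(P-1)},u^{(P)})$ we have $g^j=h^j$ for $j<P$, and $g^P=h^P/\alpha_1$. Hence $g^P$ maps this interval increasingly onto

$$
U'=(h(\alpha_1\bar u)/\alpha_1,\ \bar u)\subset U.
$$

Take $L$ so large that $u^{(L-1)}\in U'$. For $P\in\{L,L+1\}$, choose a compact interval $U_P\subset(u^{(P-1)},u^{(P)})$ such that $g^P(U_P)$ contains $[u^{(L-1)},u^{(L+1)}]$ in its interior. The intervals $U_L$ and $U_{L+1}$ are disjoint, and $g^j(U_P)$ is a compact subset of $U$ for $0\le j\le P$.

For $u\in U_P$ we have $\prod_{j<P}t(g^j(u))=h^P(u)/u\ge\alpha_1^2$. Using $1-t\le\log(1/t)$ and the arithmetic–geometric mean inequality, we obtain

$$
\prod_{j<P}4\big(1-t(g^j(u))\big)\le\Big(\frac{8\log(1/\alpha_1)}{P}\Big)^P<\frac14
$$

when $L$ is large. By (7) and compactness, there is a closed interval $V$ centered at $1/2$ with the following property. For $u\in U_P$, the successive maps $F_0(\cdot,g^j(u))$, $j=0,\dots,P-1$, keep $V$ inside $[0.4,0.6]$, and their composition sends $V$ into its middle half.

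Now choose $\delta$ small, and then $\bar\mu$ small. By (5), (8) and uniform continuity, the following holds.

> If $T^k$ is settled, $\mu_k\le\bar\mu$, $z_k\in V$ and $u_k\in U_P$, then $z_{k+j}\in[1/3,2/3]$ for $0\le j\le P$, and $z_{k+P}\in V$. The phases $u_{k+j}$ lie in a fixed compact subset of $U$, within any prescribed distance of $g^j(u_k)$.

We prescribe the distance so small that, if $u_k$ runs continuously over $U_P$, then $u_{k+P}$ takes every value in $U_L\cup U_{L+1}$.

*Choice of the starting point.* Let $P_0,P_1,\dots$ be a sequence in $\{L,L+1\}$ in which every finite word occurs infinitely often. Put $k_i=P_0+\dots+P_{i-1}$. Fix $z_0\in V$ and $s^0=0$. Then $T^0$ is settled, and lies in $\mathcal N(\beta)$ for small $\mu_0$.

By (5), there are compact intervals of values of $\mu_0$, arbitrarily near zero, that $u_0$ maps continuously onto $U_{P_0}$. Suppose that $u_{k_i}$ maps such an interval continuously onto $U_{P_i}$. Then $u_{k_{i+1}}$ is continuous there, and maps some compact subinterval onto $U_{P_{i+1}}$. Take $\mu_0$ in the intersection of these nested intervals. Then $u_{k_i}\in U_{P_i}$ for all $i$, and $z_k\in[1/3,2/3]$ and $\mu_{k+1}\asymp\mu_k^2$ for all $k$.

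*Counting accumulation points.* Let $\Gamma$ be the set of accumulation points of $(z_k,u_k)$. The errors in (8) tend to zero, and the phases stay in a compact subset of $U$. So a subsequential limit of $(z_k,u_k)$ determines the limit of $(z_{k+1},u_{k+1})$ along the same subsequence. This defines a map of $\Gamma$ to itself.

Every sequence in $\{L,L+1\}^{\mathbb N}$ is a limit of shifts of $(P_i)$. It is therefore the itinerary, through $U_L$ and $U_{L+1}$, of some point of $\Gamma$. A point determines its itinerary, so $\Gamma$ is uncountable.

Let $(z,u)\in\Gamma$, $z'=F_\delta(z,u)$ and $\widehat z=\Phi(z)$. Both $z$ and $z'$ are accumulation points of $\{z_k\}$. By (3), $t=t(u)$ is a root of

$$
\frac1{\widehat z}\Big(\frac{\kappa_1z'}{\widehat z}-2t\Big)-\frac1{1-\widehat z}\Big(\frac{\kappa_2(1-z')}{1-\widehat z}-2t\Big),\qquad \kappa_i=1+\frac{(\beta^2t^2-1)\zeta_i(z)^2}{2c(z)^2}.
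$$

For fixed $z$ and $z'$, this is a polynomial in $t$ of degree at most two. Suppose that it vanishes identically. The linear term gives $\widehat z=1/2$. The quadratic term then gives $\zeta_1^2z'=\zeta_2^2(1-z')$, and the constant term gives $z'=1/2$. This contradicts $\zeta_1=2\zeta_2$.

So each pair $(z,z')$ arises from at most two points of $\Gamma$. Hence $\{z_k\}$ has uncountably many accumulation points, all in $[1/3,2/3]$. □

## 4. Nonconvergence from open sets of starting points

The starting points in Theorem 4 are specially chosen. In the next two examples no such choice is needed. In the first, the predictor throws the iterate towards an endpoint of $\mathcal F$, and correctors with target above $1/2$ carry it back.

THEOREM 5. *Let $1<\beta<2$, and consider the problem with $n=1$, $m=3$, $C=0$ and*

$$
\ell_1=\ell_2=z,\qquad\ell_3=1+z,\qquad\ell_4=1000-z.
$$

*Run Algorithm A, or Algorithm B with $\theta>1/2$ and with or without a floor, the other parameters being arbitrary. There is $\bar\mu>0$ such that, for every $T^0\in\mathcal N(\beta)$ with $z_0\le150$ and $\mu_0\le\bar\mu$, the iterates are bounded and $\mu_k\to0$, but $\{z_k\}$ does not converge.*

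PROOF. The targets of the correctors satisfy $t_*\le t_k\le1$ for some $t_*>1/2$. Also $1\le\kappa_i\le5/2$.

Let $T\in\mathcal N(\beta)$ with $z\le150$ and $\mu$ small. Then $z\ge-2\mu$ and $p_i=\ell_i(z)+O(\mu)$. We have $s_3,s_4=O(\mu)$, $s_1+s_2=s_4-s_3$ and $s_i\ge-2\mu$, so $s=O(\mu)$.

By (3), $z^+$ is the mean, with weights $\kappa_i/p_i^2$, of the four numbers

$$
\frac{2tp_1}{\kappa_1},\qquad\frac{2tp_2}{\kappa_2},\qquad\frac{2tp_3}{\kappa_3}-1,\qquad1000-\frac{2tp_4}{\kappa_4}.\tag{9}
$$

The fourth contributes at most $1000\cdot\frac54z^2/850^2+O(\mu)\le0.26z+O(\mu)$. Therefore

$$
z^+\le0.26z+O(\mu)\quad(t=0),\qquad z^+\le2.26z+1+O(\mu)\quad(0\le t\le1).\tag{10}
$$

For $t=0$, $z^+$ equals $1000\kappa_4/p_4^2-\kappa_3/p_3^2$ divided by the sum of the weights. Up to $O(\mu)$, this numerator is

- at most $2500/989^2-1/12^2<0$ if $z\le11$;
- at least $1000/940^2-2.5/61^2>0$ if $60\le z\le150$.

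In the latter case the predictor is accepted, by Lemma 3(iii). So by (10), $z_k\le150$ implies $\widehat z_k\le60$, and then $z_{k+1}\le150$. The iterates are bounded, and $\mu_k\to0$ by Lemma 1.

Suppose that $z_k\to z^*\in[0,150]$. We first show that the predictor is eventually rejected. If $z^*>10$, an accepted predictor would give $z_{k+1}\le0.59z_k+1+o(1)$ by (10), which is impossible for large $k$.

If $z^*\le10$, the predictor eventually has $z^+<0$ and $z^+=O(\min(p_1,p_2)^2)$. So $s_1^+,s_2^+=O(\mu^2)$ by (1). At $(Y^+,\mu)$ we then have $e_1,e_2\le-\sqrt2\mu+O(\mu^2)$. Since $\bar u<\sqrt3<2$, this point is outside $\mathcal N(\beta)$.

Thus eventually only correctors are taken, and $\mu_k\to0$ forces $\sum\eta_k=\infty$. By (2), any component with $s_i^+=o(\mu)$ along the iterates also satisfies $s_i=o(\mu)$. By (1), $s_3^+,s_4^+=O(\mu^2)$. Hence $s_3,s_4=o(\mu)$, $s_1+s_2=o(\mu)$ and $s_1^++s_2^+=O(\mu^2)$.

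Subtracting the first two equations of (1) gives

$$
(p_1+p_2)s_1^+=(q_2-q_1)z^++p_2(s_1^++s_2^+).
$$

Here $|q_2-q_1|=|r_2-r_1|\le|s_1+s_2|$, and $z^+=O(p_1+p_2)$ by (9). So $s_1^+=o(\mu)$, and consequently $s=o(\mu)$.

Suppose that $z^*>0$. Then $\kappa\to\mathbf 1$, and (4) gives

$$
z^+-z_k=(2t_k-1)(z^*-\Phi(z^*))+o(1).
$$

The estimate for $t=0$ in (10) gives $\Phi(z^*)\le0.26z^*$. So $z_{k+1}-z_k\ge\eta_k/K$ for large $k$, contradicting $\sum\eta_k=\infty$.

Suppose that $z^*=0$. Then $z_k>0$ for large $k$, since $z_k\le0$ would give $e_1,e_2\le-\sqrt2\mu+o(\mu)$. Hence, for $i=1,2$,

$$
q_i=\frac{s_i^2+2\mu^2}{r_i+z}\le(1+o(1))\frac{\mu^2}{z}.
$$

From (1), $s_1^++s_2^+=O(\mu^2)$ and $p_1,p_2\to0$, we obtain

$$
z^+\Big(\frac{q_1}{p_1}+\frac{q_2}{p_2}\Big)=(2t_k-o(1))\,\mu^2\Big(\frac1{p_1}+\frac1{p_2}\Big).
$$

So $z^+\ge(2t_*-o(1))z_k>z_k$. The sequence $\{z_k\}$ is eventually positive and increasing, and cannot tend to zero. □

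The second example has a different cause. After a long predictor step in a wide neighborhood, the weights $\widehat\kappa_i$ in (5) are far from one, and the corrector no longer obeys (4).

THEOREM 6. *Fix $\sigma,\alpha_1,\alpha_2$. Consider Algorithm A, or Algorithm B with a fixed $\theta<1/2$ and no floor. There are a strictly feasible linear program with $n=2$, disjoint compact sets $\mathcal B,\mathcal B'\subset\mathcal F^\circ$ with nonempty interiors, and a number $\beta_0$, such that the following holds for every $\beta\ge\beta_0$. If $T^0$ is diagonal and settled, $z_0\in\mathcal B$, and $\mu_0$ is small enough, then*

$$
z_{2k}\in\mathcal B,\qquad z_{2k+1}\in\mathcal B',\qquad\mu_{k+2}\asymp\mu_k^2\qquad\text{for all }k.
$$

PROOF. Put $\lambda=1-\alpha_2$ for Algorithm A and $\lambda=2\theta$ for Algorithm B. Write $z=(z^{1},z^{2})$ and

$$
\ell'=1+z^{1}-2z^{2},\qquad\ell''=1-2z^{1}+z^{2}.
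$$

The constraints are $R$ copies of each of $z^1\ge0$ and $z^2\ge0$, together with $\frac12\delta\ell'\ge0$ and $\delta\ell''\ge0$. So $\mathcal F$ has vertices $(0,0)$, $(\frac12,0)$, $\mathbf 1$ and $(0,\frac12)$.

Put $\epsilon=R\delta^2$, and let $\Psi(z)$ be the minimizer over $v$ of

$$
\delta^2\sum_i\frac{\ell_i(v)^2}{\ell_i(z)^4}=\frac{4\ell'(v)^2}{\ell'(z)^4}+\frac{\ell''(v)^2}{\ell''(z)^4}+\epsilon\sum_{j=1}^2\frac{(v^j)^2}{(z^j)^4}.
$$

The map $\Psi$ depends only on $\epsilon$, and $\Phi$ depends only on $R$. We may therefore choose $\epsilon$ first and $R$ afterwards.

As $\epsilon\to0$, $\Psi(z)\to\mathbf 1$. By the stationarity equations, $\ell'(\Psi(z))/\epsilon$ and $\ell''(\Psi(z))/\epsilon$ converge locally uniformly on $\mathcal F^\circ$. Since $\nabla\ell'+\nabla\ell''=-\mathbf 1$, their limits at $z=\lambda\mathbf 1$ are $\frac14(1-\lambda)^4/\lambda^4$ and $(1-\lambda)^4/\lambda^4$.

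So we can choose a closed disc $\mathcal B\subset\mathcal F^\circ$ around $\lambda\mathbf 1$ on which $\frac12<(\ell'/\ell'')^2<2$, and then $\epsilon$, such that $\Psi(\mathcal B)$ lies in the open set

$$
\{v\in\mathcal F^\circ:\ \ell'(v)<\tfrac12\ell''(v),\ \lambda v\in\operatorname{int}\mathcal B\}.
$$

Let $\mathcal B'$ be a compact neighborhood of $\Psi(\mathcal B)$ in this set. It is disjoint from $\mathcal B$.

As $R\to\infty$, the stationarity equations for $\Phi$ give

$$
R\,\Phi(z)\to\Big((z^1)^2\Big[\frac2{\ell''(z)^2}-\frac1{\ell'(z)^2}\Big],\ (z^2)^2\Big[\frac2{\ell'(z)^2}-\frac1{\ell''(z)^2}\Big]\Big),
$$

uniformly on $\mathcal B\cup\mathcal B'$. So we can fix $R$ such that $\Phi(\mathcal B)\subset\mathcal F^\circ$ and, for all $z\in\mathcal B'$,

$$
\Phi(z)\text{ has negative first coordinate},\qquad\lambda z+(1-\lambda)\Phi(z)\in\operatorname{int}\mathcal B.\tag{11}
$$

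The linear program is now fixed. We choose $\beta$ large, and then $\mu_0$ small.

Let $T^k$ be settled with $z_k\in\mathcal B$. The predictor is accepted, and (5) holds with $u\ge\alpha_1\bar u/2$. Insert (5) into (3), multiply by $2c(z_k)^2/u^2$, and use $\zeta_i(z)^2/\ell_i(\Phi(z))^2=\ell_i(z)^{-4}$. The result is the stationarity equation for $\Psi(z_k)$, up to terms $O(u^{-2})$ and $O(\mu_k)$. The constant in the first of these does not depend on $\beta$. So the corrector has $z^+\in\mathcal B'$. By Lemma 3 the full step is taken, and

$$
z_{k+1}\in\mathcal B',\qquad s^{k+1}=O(\mu_{k+1}^2),\qquad\mu_{k+1}\asymp\mu_k^2.
$$

By (11), the next predictor is rejected. For Algorithm B, (4) and (11) show that the corrector has $z^+\in\mathcal B$, so the full step is taken.

For Algorithm A, the target is $1/\beta+O(\mu_{k+1})$. By (4), the trial point with step $\eta$ is

$$
z_{k+1}+\eta(1-2/\beta)(\Phi(z_{k+1})-z_{k+1})+O(\mu_{k+1}).
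$$

For $\eta=1$ its first coordinate is below a fixed negative number, so it is rejected. For $\eta=\alpha_2$ it lies in $\mathcal B$ and has $s=O(\mu_{k+1}^2)$. There $\|H\|$ is multiplied by $1-\alpha_2(1-1/\beta)+o(1)$, so this step is accepted.

In both cases $T^{k+2}$ is settled, $z_{k+2}\in\mathcal B$ and $\mu_{k+2}\asymp\mu_{k+1}$. The theorem follows by induction. □

## 5. The safeguarded algorithm and its convergence analysis

We now remove both causes of failure. Consider a solvable monotone LCP, and let $\mathcal G$ be the affine set $\{d=Mw+d_0\}$.

Any two solutions satisfy $w^Td'+w'^Td\le0$. So for each $i$, one of $w_i,d_i$ vanishes on all solutions. Call it $s_i$, and call the other $x_i$. Put $\mathcal A=\{x:(x,0)\in\mathcal G\}$, and let $\mathcal L$ be the subspace parallel to $\mathcal A$. The solution set is then $(\mathcal A\cap\mathbb R^N_+)\times\{0\}$.

The *analytic center* of a bounded face of this polyhedron maximizes the product of those $x_i$ that do not vanish identically on the face. A vertex is its own analytic center.

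We use two published facts.

**(F1)** [11, 12] There are $\epsilon,K>0$ such that each $(x,s)\in\mathcal G$ with $\|\min(x,s)\|\le\epsilon$ lies within $K\|\min(x,s)\|$ of a solution.

**(F2)** [13, 15] The projectors onto $\mathcal L$ that are orthogonal for the inner products $\sum\omega_iv_iv_i'$, with all $\omega_i>0$, have uniformly bounded Euclidean norms.

THEOREM 7. *Apply Algorithm B, with $\theta<1/2$ and a floor $\varrho\in(1,2)$, to a solvable linear program or monotone LCP, from a diagonal starting point. There is $\bar\mu>0$, depending only on the problem and $\beta$, with the following property. If $\mu_k\le\bar\mu$ for some $k$, then $\{T^k\}$ converges to $(Y^*,0)$, where $Y^*$ is the analytic center of a bounded face of the solution set.*

PROOF. Take $\bar\mu\le1$ so small that (F1) applies below. From the time when $\mu\le\bar\mu$, number the accepted predictors and the correctors consecutively by $j$. A predictor counts as a step with $t_j=0$ and $\eta_j=1$. Then $\mu_{j+1}\le(1-\eta_j/K)\mu_j$, and hence

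$$
\sum_j\eta_j\mu_j^b<\infty\qquad\text{for every }b>0.\tag{12}
$$

*The size of a step.* We have $\min(x_i,s_i)=e_i+\min(p_i,q_i)=O(\mu)$. By (F1) there is a solution $(\bar x,0)$ with $x-\bar x=O(\mu)$ and $s=O(\mu)$. It follows that $q_i=O(\mu)$, $p_i\ge\mu/K$ and $|x_i|+\bar x_i\le Kp_i$. So (1) gives

$$
q_i(x_i^+-\bar x_i)+p_is_i^+=O(\mu^2).
$$

Divide by $\sqrt{p_iq_i}\asymp\mu$, square, and sum over $i$. The cross term is $2(x^+-\bar x)^Ts^+$, which is nonnegative by monotonicity. Therefore

$$
|x_i^+|\le Kp_i,\qquad|s_i^+|\le K\mu^2/p_i=O(\mu).\tag{13}
$$

Since $p_i$ is a Lipschitz function of $(x_i,s_i,\mu)$, we also obtain $p_i^{\rm new}\le(1+K_1\eta)p_i$ for a constant $K_1$.

*The weights.* Fix $a\in(0,1)$ with $aK_1\le\theta/2$. Put $b=a(2-\varrho)$ and $\gamma=\max_ip_i^a|s_i|/\mu$. For a corrector, (2) and (13) give

$$
\gamma_{j+1}\le(1+K_1\eta_j)^a(1-\theta\eta_j)\gamma_j+K\eta_j\mu_j^a.
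$$

For a predictor, we combine $s^{\rm new}=O(\mu^{\rm new})$ with (13) and the floor:

$$
|s_i^{\rm new}|/\mu^{\rm new}\le K\min(1,\mu^{2-\varrho}/p_i)\le K\mu^b/p_i^a.
$$

In both cases

$$
\gamma_{j+1}\le(1-\theta\eta_j/2)\gamma_j+K\eta_j\mu_j^b.
$$

By (12), the numbers $\varepsilon_j=\gamma_j+\mu_j^b$ satisfy $\sum\eta_j\varepsilon_j<\infty$. Since $\kappa_i-1\le K|e_i|/\mu\le K(|s_i|+q_i)/\mu$, we have

$$
p_i(\kappa_i-1)\le K(\gamma p_i^{1-a}+\mu)\le K\varepsilon(1+\|x\|).\tag{14}
$$

*The recursion.* Let $\Pi$ be the projection onto $\mathcal A$ for the weights $\omega_i=\kappa_i/p_i^2$, and put $\pi=\Pi(0)$. By (F2), the points $\pi$ and the linear parts of the maps $\Pi$ are uniformly bounded.

Monotonicity gives $(x^+-x')^Ts^+\ge0$ for all $x'\in\mathcal A$, so $s^+\perp\mathcal L$. By (1), $s_i^+=\mu^2\omega_i(2tp_i/\kappa_i-x_i^+)$. Hence $\Pi(x^+)=\Pi(2tp/\kappa)$, with componentwise division.

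On the affine set $\mathcal G$, the distance from $x$ to $\mathcal A$ is $O(\|s\|)$. So $x=\Pi(x)+O(\mu)$ and $x^+=\Pi(x^+)+O(\mu)$. With (14), this gives

$$
x^{j+1}=x^j+\tau_j(\pi^j-x^j)+O\big(\eta_j\varepsilon_j(1+\|x^j\|)\big),\qquad\tau_j=(1-2t_j)\eta_j.\tag{15}
$$

Because $\theta<1/2$, we have $0<(1-2\theta)\eta_j\le\tau_j\le1$. So $x^{j+1}$ is a convex combination of $x^j$ and a bounded point, up to a summable relative error. Thus $\{x^j\}$ is bounded. By Lemma 1, $\mu_j\to0$, which forces $\sum\tau_j=\infty$. All accumulation points of $\{x^j\}$ lie in $\mathcal A\cap\mathbb R^N_+$.

*Identification of a face.* Choose an accumulation point $x^*$ whose support $I$ is minimal under inclusion, and let $J$ be the complement of $I$. By minimality and compactness, there is $\rho>0$ such that, for large $j$,

$$
\|x_J^j\|\le\rho\quad\text{implies}\quad x_i^j\ge1/K\ \text{ for all }i\in I.
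$$

Consider such a $j$. Since $\pi-x^*\in\mathcal L$, there is $v\in\mathcal L$ with $v_J=\pi_J$ and $\|v\|\le K\|\pi_J\|$. The point $\pi$ is $\omega$-orthogonal to $\mathcal L$, so

$$
\sum_{i\in J}\omega_i\pi_i^2=-\sum_{i\in I}\omega_i\pi_iv_i\le K\|\pi_J\|.
$$

Hence $\|\pi_J\|\le K\|p_J\|^2\le K(\|x_J\|^2+\mu^2)$. After decreasing $\rho$, (15) gives

$$
\|x_J^{j+1}\|\le(1-\tau_j/2)\|x_J^j\|+K\eta_j\varepsilon_j .
$$

Start from a late index with $\|x_J^j\|\le\rho/2$. Since the errors are summable, the sequence never leaves the region $\|x_J\|\le\rho$. It follows that $\sum\tau_j\|x_J^j\|<\infty$ and $x_J^j\to0$.

*Convergence within the face.* If $I$ is empty, we are done. Otherwise put

$$
\mathcal L_I=\{v\in\mathcal L:v_J=0\},\qquad f(x)=\sum_{i\in I}\log x_i,\qquad \xi_i=\frac{\pi_i}{x_i}-1\quad(i\in I),
$$

and let $\varepsilon'=\varepsilon+\|x_J\|$. By (14), $\omega_i=x_i^{-2}+O(\varepsilon)$ for $i\in I$. Thus

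$$
\sum_{i\in I}\frac{\pi_iv_i}{x_i^2}=O(\varepsilon\|v\|)\qquad\text{for }v\in\mathcal L_I.\tag{16}
$$

The vector $\pi-x$ is within $O(\mu+\|x_J\|)$ of $\mathcal L_I$. So (16) gives $\sum\xi_i(1+\xi_i)=O(\varepsilon')$. By (15) and the concavity of $f$,

$$
f(x^{j+1})\le f(x^j)-\tau_j\|\xi^j\|^2+K\eta_j\varepsilon_j'.
$$

The errors are summable and $f(x^j)$ is bounded. Therefore $f(x^j)$ converges, and $\sum\tau_j(\|\xi^j\|^2+\varepsilon_j)<\infty$.

Since $\sum\tau_j=\infty$, there is a subsequence along which $\xi^j\to0$, $\varepsilon_j\to0$, and $x^j$ tends to some $x^\circ$. By (16), $\sum_{i\in I}v_i/x_i^\circ=0$ for all $v\in\mathcal L_I$. So the face $\{x\in\mathcal A:x\ge0,\ x_J=0\}$ has no recession direction, and $x^\circ$ is the unique maximizer of $f$ on it. Every accumulation point lies in this face and has the same value of $f$ as $x^\circ$. Hence $x^j\to x^\circ$, and $s^j=O(\mu_j)\to0$. □

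REMARK. (i) The hypothesis $\mu_k\le\bar\mu$ holds automatically for large $k$ under the assumption of [17, Theorem 9]. That assumption is that, for some $\widetilde W$, all eigenvalues of $\widetilde W$ and $G(\widetilde W)$ exceed $2\beta\mu_0$. The iterates are then bounded [17, Lemma 6], and Lemma 1 applies.

(ii) The floor still allows superlinear convergence. If a linear program has a unique primal-dual solution, then $x^*>0$ by strict complementarity, and $\mathcal A=\{x^*\}$. By (13), $s^+$ and $x^+-x^*$ are $O(\mu^2)$. The estimate (6) then shows that the predictor descends to the floor, so $\mu_{k+1}=O(\mu_k^\varrho)$.

(iii) Theorem 5 shows that Theorem 7 is false for every $\theta>1/2$ when $\beta<2$. Theorem 6 shows that, without the floor, it is false for every $\theta<1/2$ when $\beta$ is large.

(iv) We leave three questions open: the borderline target $\theta=1/2$; whether Algorithm A can fail from an open set of starting points for every $\beta\ge2$; and whether Theorem 7 extends to nondiagonal SDP.

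## References

[1] H. Bruin, R. Fokkink, G. Gu and C. Roos, 'On the chaotic behavior of the primal-dual affine-scaling algorithm for linear optimization', arXiv:1409.6108.

[2] J. Burke and S. Xu, 'A non-interior predictor-corrector path following algorithm for the monotone linear complementarity problem', *Math. Program.* **87** (2000), 113–130.

[3] X. Chen and P. Tseng, 'Non-interior continuation methods for solving semidefinite complementarity problems', *Math. Program.* **95** (2003), 431–474.

[4] Y.-H. Dai, R. Diao, X.-W. Liu and R.-J. Zhang, 'Polynomial iteration complexity of a path-following smoothing Newton method for symmetric cone programming', arXiv:2604.04376.

[5] S. Engelke and C. Kanzow, 'Improved smoothing-type methods for the solution of linear programs', *Numer. Math.* **90** (2002), 487–507.

[6] C. C. Gonzaga and R. A. Tapia, 'On the convergence of the Mizuno–Todd–Ye algorithm to the analytic center of the solution set', *SIAM J. Optim.* **7** (1997), 47–65.

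[7] I. F. Gorodnitsky and B. D. Rao, 'Sparse signal reconstruction from limited data using FOCUSS: a re-weighted minimum norm algorithm', *IEEE Trans. Signal Process.* **45** (1997), 600–616.

[8] L. A. Hall and R. J. Vanderbei, 'Two-thirds is sharp for affine scaling', *Oper. Res. Lett.* **13** (1993), 197–201.

[9] Z.-H. Huang, L. Qi and D. Sun, 'Sub-quadratic convergence of a smoothing Newton algorithm for the $P_0$- and monotone LCP', *Math. Program.* **99** (2004), 423–441.

[10] C. Kanzow and C. Nagel, 'Semidefinite programs: new search directions, smoothing-type methods, and numerical results', *SIAM J. Optim.* **13** (2002), 1–23.

[11] Z.-Q. Luo and P. Tseng, 'Error bound and convergence analysis of matrix splitting algorithms for the affine variational inequality problem', *SIAM J. Optim.* **2** (1992), 43–54.

[12] S. M. Robinson, 'Some continuity properties of polyhedral multifunctions', *Math. Program. Stud.* **14** (1981), 206–214.

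[13] G. W. Stewart, 'On scaled projections and pseudoinverses', *Linear Algebra Appl.* **112** (1989), 189–193.

[14] R. A. Tapia, Y. Zhang and Y. Ye, 'On the convergence of the iteration sequence in primal-dual interior-point methods', *Math. Program.* **68** (1995), 141–154.

[15] M. J. Todd, 'A Dantzig–Wolfe-like variant of Karmarkar's interior-point linear programming algorithm', *Oper. Res.* **38** (1990), 1006–1018.

[16] T. Tsuchiya and M. Muramatsu, 'Global convergence of a long-step affine scaling algorithm for degenerate linear programming problems', *SIAM J. Optim.* **5** (1995), 525–551.

[17] C. Wu and G. Chen, 'Predictor–corrector smoothing Newton method for solving semidefinite programming', *Bull. Aust. Math. Soc.* **79** (2009), 367–376.

[18] Y.-B. Zhao and D. Li, 'Locating the least 2-norm solution of linear programs via a path-following method', *SIAM J. Optim.* **12** (2002), 893–912.
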